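# Agnostic Metalearning of Halfspaces: From Estimation Bias to the Rate $n^{-1/2}(\log t)^{-1/k}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A metalearner sees $t$ tasks with $n$ examples each and selects a representation for future tasks. For halfspaces over $k$-dimensional linear representations of $\mathbb R^d$, it is known that $k+2$ examples per task suffice in the realizable case. In the agnostic case, existing guarantees stop at excess error about $n^{-1/2}$, however many tasks are available. We determine what additional tasks can buy. For every fixed $k\ge2$ and $\mathrm{poly}(d,n)\le t\le e^{\sqrt n}$, the minimax excess error is $n^{-1/2}(\log t)^{-1/k}$, up to powers of $\log\log t$. In this range, error $\epsilon$ therefore requires exponentially many tasks in $(n\epsilon^2)^{-k/2}$, up to logarithmic factors in the exponent. For $k\le2$ we determine the rate for every $t$ above the polynomial threshold, and show that $\widetilde\Theta(1/\epsilon)$ examples per task are necessary and sufficient.

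## 1 Introduction

Many learning problems come as large collections of small tasks, such as one short record per user. Metalearning pools these tasks to find a shared representation, on which a simple classifier can later be trained for each new task (Baxter, 2000; Maurer et al., 2016). A representation is judged by the error of the best classifier that it supports. With $n$ examples from a task, the empirical estimate of this error can have bias of order $n^{-1/2}$, and averaging over tasks does not remove bias. This raises a question posed by Aliakbarpour et al. (2024): **with $n$ examples per task, how many tasks does it take to find a nearly optimal representation?**

The realizable case is the better understood one. For halfspaces over linear representations, Aliakbarpour et al. show that $n=k+2$ and $t=d(1/\epsilon)^{O(k)}$ suffice. Their agnostic guarantee requires $n=\widetilde O(k/\epsilon^2)$, which is enough to learn each task's classifier once the representation is known. Alon et al. (2024) study the error as a function of both $n$ and $t$ under realizability, and leave the agnostic case open.

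We make three contributions. First, we estimate the best error of any VC class with bias below $n^{-1/2}$, at a quantified cost in the magnitude of the estimator. Second, we construct populations of halfspace tasks showing that this cost is essentially optimal. Third, we transfer both results to linear representations. This determines the agnostic trade-off in every fixed dimension, from polynomially many tasks up to $e^{\sqrt n}$ tasks.

## 2 Agnostic Metalearning

Throughout, $a\lesssim b$ means $a\le Cb$ for a constant that depends only on $k$, or on the head class in Theorem 2. We write $Pg$ for the expectation of $g$ under $P$.

### 2.1 Minimax Excess Error

A *task* is a distribution $P$ on $\mathbb R^d\times\{\pm1\}$. A *representation* is a linear map $h:\mathbb R^d\to\mathbb R^k$, where $d>k$. A *head* is a halfspace $f(z)=\operatorname{sign}(\langle w,z\rangle-b)$ on $\mathbb R^k$, with $w=0$ allowed and $\operatorname{sign}(0)=1$. For a distribution $Q$ over tasks, let
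$$
\operatorname{err}(Q,h)=\mathbb E_{P\sim Q}\ \inf_f P\{f(h(x))\ne y\}.
$$
The learner receives $n$ independent examples from each of $t$ independent tasks drawn from $Q$, and returns a representation $\hat h$.

**Definition 1 (Minimax excess error).** Let $\epsilon^*(n,t)$ be the infimum of those $\epsilon$ for which some learner satisfies, for every $Q$,
$$
\Pr\Big\{\operatorname{err}(Q,\hat h)\le\inf_h\operatorname{err}(Q,h)+\epsilon\Big\}\ge\tfrac34 .
$$

### 2.2 The Trade-off Between Tasks and Examples

**Theorem 1 (Agnostic trade-off).** Fix $k\ge1$. Let $d>k$, $n\ge2$ and $t\ge8$, and put $\kappa=\max(k,2)$ and $L=\min(\log t,n)$.

*(i) Upper bound.* There is $C=C(k)$ such that, for $t\ge(dn)^C$,
$$
\epsilon^*(n,t)\lesssim\frac{(\log L)^6}{\sqrt n\,L^{1/\kappa}}.
$$

*(ii) Lower bound for all $t$.* We have $\epsilon^*(n,t)\gtrsim(nL)^{-1/2}$.

*(iii) Dimension-dependent lower bound.* If $k\ge2$ and $t\le e^{\sqrt n}$, then
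$$
\epsilon^*(n,t)\gtrsim\frac{1}{\sqrt n\,L^{1/k}(\log L)^2}.
$$

*Table 1: Minimax excess error, with powers of $\log L$ suppressed.*

| Number of tasks | $k\le2$ | $k\ge3$ |
|---|---|---|
| $(dn)^C\le t\le e^{\sqrt n}$ | $(n\log t)^{-1/2}$ | $n^{-1/2}(\log t)^{-1/k}$ |
| Larger $t$ | $(nL)^{-1/2}$ | at most $n^{-1/2}L^{-1/k}$ |

Polynomially many tasks thus improve on $n^{-1/2}$ only by a root of a logarithm. Exponentially many tasks give a polynomial improvement. Taking $L=n$ in parts (i) and (ii) gives the following.

**Corollary 1 (Examples per task).** For small $\epsilon$, let $n_{\min}(\epsilon)$ be the least $n$ for which finitely many tasks give excess error $\epsilon$. Then
$$
\epsilon^{-1}\lesssim n_{\min}(\epsilon)\lesssim\epsilon^{-2\kappa/(\kappa+2)}\log^{12}(1/\epsilon).
$$
The upper exponent is below $2$ in every fixed dimension, and equals $1$ for $k\le2$.

## 3 Estimating the Best Error with Small Bias

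**Model setup.** Let $\mathcal F$ be a class of binary classifiers that induces $O(s^\kappa)$ labelings on any $s$ points, where $\kappa\ge2$. We make the usual measurability assumptions, including that a countable subclass induces the same labelings on finite sets. Halfspaces in $\mathbb R^k$ qualify with $\kappa=\max(k,2)$. Write $\ell_f(z,y)=\mathbf 1\{f(z)\ne y\}$ and $\operatorname{OPT}(P)=\inf_fP\ell_f$.

Averaging over $t$ tasks controls the fluctuations of an estimator as large as $t^{1/4}$. We therefore ask how small the bias can be when the magnitude may be large.

**Theorem 2 (Bias and magnitude).** For $2\le L\le n$, there is an estimator $g$ based on $n$ examples such that $|g|\le e^L$ and
$$
\sup_P|\mathbb E_Pg-\operatorname{OPT}(P)|\lesssim\frac{(\log L)^6}{\sqrt n\,L^{1/\kappa}}.
$$

**Extrapolating the sample size.** The first ingredient lets a small sample imitate a larger one in expectation. For a Poisson sample of intensity $\tau\nu P$, the mean of $\prod_iw(X_i)$ is $\exp\{\tau\nu P(w-1)\}$.

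**Lemma 1 (Extrapolation).** Let $\nu>0$ and $\tau\ge1$, let $D$ be a positive integer, and let $w$ be a complex function with $|w|=1$. There is a statistic $Z$, not depending on $P$, of a Poisson sample of intensity $\nu P$ such that
$$
|Z|\le3^D,\qquad\big|\mathbb EZ-e^{\tau\nu P(w-1)}\big|\le2\tau e^{-D/(2\tau)}.
$$

**Searching a tree of classifiers.** We apply Lemma 1 to each Fourier term of an ideal estimator. The logarithm of the resulting magnitude is roughly $\tau$ times the number of empirical means that appear together in a term.

We arrange $\mathcal F$ in a tree with about $9^l$ cells at level $l\le m$. We then approximate the minimum over its leaves by a polynomial whose monomials involve only about $3^l$ cells at level $l$. Accuracy $3^{-m/\kappa}/\sqrt n$ requires $\tau\approx9^{(m-l)/\kappa}$ at that level. Since $\kappa\ge2$, each level costs at most about $3^m$, so we can take $3^m\approx L$. Appendices A–C give the proofs, including that of Theorem 1(i).

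**Relation to classical extrapolation.** Lemma 1 belongs to the family of Good–Toulmin estimators (Good and Toulmin, 1956; Orlitsky et al., 2016). Its use of analytic functions follows work on population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). The tree polynomial is a damped form of recursive amplitude amplification (Høyer et al., 2003; Aaronson and Ambainis, 2005). Treating the monomials of an outer approximation separately is an idea used by Sherstov (2018).

## 4 Indistinguishable Populations of Tasks

**Model setup.** For a task $P$ on $\mathbb R^k\times\{\pm1\}$, let
$$
\Gamma(P)=\sup_f\mathbb E_P[yf(z)]=1-2\operatorname{OPT}(P),
$$
where $f$ ranges over halfspaces. Write $z'=(z_1,\dots,z_{k-1})$.

**Definition 2 (Hard pair).** Two distributions $\pi_0,\pi_1$ over such tasks form a *hard pair* with gap $\Delta=\mathbb E_{\pi_1}\Gamma-\mathbb E_{\pi_0}\Gamma>0$ if:

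1. in each task, $y$ is a uniform sign independent of $z'$, and $z'$ has a density when $k\ge2$;
2. the laws $\int P^{\otimes n}d\pi_0$ and $\int P^{\otimes n}d\pi_1$ have total variation distance at most $1/(4t)$.

**Proposition 1 (Embedding).** A hard pair with gap $\Delta$ implies $\epsilon^*(n,t)\ge\Delta/50$ for every $d>k$.

**Two competing heads.** Classical moment matching gives a first hard pair, which proves Theorem 1(ii).

**Proposition 2.** There is a hard pair with $\Delta\gtrsim(nL)^{-1/2}$.

**Many competing heads.** In dimension $k$, the correlations of $M=r^k$ halfspaces with the label can be controlled separately, at a cost of $r^{-1/2}$ in signal. We hide whether any one of them is unusually good, with a distinguishing advantage of only $e^{-\Omega(\sqrt M)}$. Taking $M\approx\log^2t$ gives the next result, which proves Theorem 1(iii).

**Theorem 3 (Hard pair in dimension $k$).** For $k\ge2$, there is a hard pair with
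$$
\Delta\gtrsim\frac{(\log t)^{-1/k}}{\sqrt{n+\log^2t}\ (\log\log t)^2}.
$$

The proofs are in Appendices D–F.

**Relation to classical lower bounds.** The reduction is Le Cam's two-point method. Proposition 2 uses the priors of Lepski et al. (1999) and Cai and Low (2011). Theorem 3 composes two copies of a dual polynomial for OR (Špalek, 2008), as in lower bounds for the AND–OR tree (Bun and Thaler, 2013; Sherstov, 2013). We realize this composition with halfspaces by Radon inversion, which Ongie et al. (2020) use in a similar way for shallow networks.

## 5 Related Work

**Metalearning.** The model is due to Baxter (2000), and we use the formulation of Aliakbarpour et al. (2024). Appendix C uses their realizability predicates. Alon et al. (2024) characterize when boundedly many examples per task suffice for realizable empirical risk minimization over finite families. Tripuraneni et al. (2021) study well-specified linear regression, where the representation can be recovered from moments. We assume no model for the labels.

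**Populations of parameters.** Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases of $t$ coins from $n$ tosses each. The rates $1/n$ and $(n\log t)^{-1/2}$ arise there. Theorem 1 shows that these rates persist for halfspaces on the line and in the plane, although each task is an arbitrary distribution. It also shows that the dependence on $t$ changes from dimension three onward.

## 6 Conclusion and Discussion

In agnostic metalearning of halfspaces, tasks can replace examples at an exponential price. Within the range where our bounds match, the least number of tasks satisfies $\log t=\widetilde\Theta\big((n\epsilon^2)^{-\kappa/2}\big)$.

For $k\ge3$ and $t>e^{\sqrt n}$, the upper bound still holds but we have no matching lower bound. In particular, the exponent of $n_{\min}(\epsilon)$ remains open for $k\ge3$. We have not optimized the powers of $\log L$ or the dependence on $k$. The learner is not claimed to be computationally efficient, and the lower bounds concern learners that output a $k$-dimensional linear representation.

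# Supplementary Materials

## A Proof of the Extrapolation Lemma

Where $w(x)\ne1$, write
$$
\frac1{\tau(1-w(x))}=\frac1{2\tau}+i\beta(x).
$$
The number $\beta(x)$ is real because $|w|=1$. For complex $\zeta$ with $|\zeta|<1$, define
$$
\varphi(\zeta)=\frac{1-\zeta}{1+\zeta},\qquad U_\zeta(x)=-\frac1{\varphi(\zeta)+i\beta(x)},
$$
and put $U_\zeta(x)=0$ where $w(x)=1$. We use three properties.

- On the unit disc, $\operatorname{Re}\varphi>0$. Hence $\operatorname{Re}U_\zeta\le0$ and $|U_\zeta|\le1/\operatorname{Re}\varphi(\zeta)$. So $F(\zeta)=\exp(\nu PU_\zeta)$ is analytic and bounded by one, and its Taylor coefficients satisfy $|F_j|\le1$.
- For $|\zeta|\le1/3$, we have $\operatorname{Re}\varphi\ge1/2$, and hence $|1+U_\zeta|\le1$.
- At $\zeta_0=(2\tau-1)/(2\tau+1)$, we have $U_{\zeta_0}=\tau(w-1)$.

Let $\Phi(\zeta)=\prod_i(1+U_\zeta(X_i))$, with the product over the observed sample. By the second property, its Taylor coefficients satisfy $|\Phi_j|\le3^j$. Since $\mathbb E\Phi=F$ on $|\zeta|=1/3$, Cauchy's formula gives $\mathbb E\Phi_j=F_j$.

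Set $Z=\sum_{j<D}\Phi_j\zeta_0^j$. Then $|Z|\le3^D$. Since $1-\zeta_0\ge1/(2\tau)$,
$$
|\mathbb EZ-F(\zeta_0)|\le\frac{\zeta_0^D}{1-\zeta_0}\le2\tau e^{-D/(2\tau)}.\qquad\square
$$

## B Proof of Theorem 2

We use two standard facts about $s$ independent observations with empirical measure $\hat P$.

**(V1)** Let a class of events have growth function $\Pi$, and let $s\ge8/\eta$. The probability that some event of probability above $\eta$ contains no observation is at most $2\Pi(2s)2^{-\eta s/2}$ (Blumer et al., 1989).

**(V2)** For a VC class, $\mathbb E\sup_f|(\hat P-P)\ell_f|\lesssim s^{-1/2}$. Moreover, for $0<\rho\le1$ (Giné and Koltchinskii, 2006),
$$
\mathbb E\sup_{P(f\ne f')\le\rho}|(\hat P-P)(\ell_f-\ell_{f'})|\lesssim\sqrt{\frac{\rho\log(e/\rho)}s}+\frac{\log(e/\rho)}s .
$$

Let $m$ be the largest integer with $C_0m^73^m\le L$, for a large constant $C_0$. If $m<4$, then $L$ is bounded and the empirical minimum suffices by (V2). Assume $m\ge4$, and put
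$$
\sigma=3^{-m/\kappa}/\sqrt n .
$$
Note that $3^m\le n/4$, so $1/n\le\sigma$. We construct an estimator with bias $O(m^2\sigma)$. This proves the theorem, because $3^m\gtrsim L/m^7$, $m\lesssim\log L$ and $2+7/\kappa\le6$.

**Step 1: a tree of classifiers.** Use $\lfloor n/2\rfloor$ examples as a pilot sample, with empirical measure $\hat P$. For $1\le l\le m$, partition $\mathcal F$ into *cells* according to the predictions on the first $\lceil9^{l/\kappa}\rceil$ pilot points. These partitions are nested, and level $l$ has $O(9^l)$ cells. Level $0$ is a single cell.

Choose a representative $f_c$ of each cell $c$. At level $1$, let $a_c=\ell_{f_c}$. At deeper levels, let $a_c=\ell_{f_c}-\ell_{f_{c^-}}$, where $c^-$ is the parent of $c$. For a level-$m$ cell $c$ with ancestors $c_1,\dots,c_m=c$, we have $\ell_{f_c}=\sum_la_{c_l}$. For such a cell, put
$$
b_c=\min_{f\in c}\hat P(\ell_f-\ell_{f_c}).
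$$

By (V1) for disagreement sets, and by (V2) with McDiarmid's inequality, the following hold except with probability $O(9^{-m})$:
$$
P(f\ne f')\lesssim m9^{-l/\kappa}\ \text{ within every level-}l\text{ cell},\qquad\sup_f|(\hat P-P)\ell_f|\lesssim\sqrt{m/n}.\tag{1}
$$

**Step 2: an ideal estimator.** For each level $l$, imagine an independent Poisson sample of intensity $N_lP$, where $N_l=9^{(m-l)/\kappa}n$. For each cell of that level, let $Y_c=N_l^{-1}\sum_ia_c(X_i)$.

Under (1), $Y_c$ has variance $O(m\sigma^2)$ and jumps of size at most $1/n\le\sigma$. Bernstein's inequality and a union bound give, except with probability $O(9^{-m})$,
$$
\max_c|Y_c-Pa_c|\lesssim m\sigma.\tag{2}
$$

We next round the $Y_c$. Take $B=C_1m/\sqrt n$, with $C_1$ so large that (1) and (2) imply $|Y_c-\hat Pa_c|\le B/4$. Let $R=9^{3m}$. Independently for each cell, choose $q_c$ among the $R$ points $\hat Pa_c+jB/R$ with $|j|\le(R-1)/2$, according to
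$$
\Pr(q_c=q\mid Y_c)=\Big|\frac1R\sum_{s=0}^{R-1}e^{2\pi is(Y_c-q)/B}\Big|^2.\tag{3}
$$
These probabilities sum to one by Parseval's identity.

If $|Y_c-\hat Pa_c|\le B/4$, then $|Y_c-q|\le3B/4$, so (3) is $O\big(B^2/(R^2|Y_c-q|^2)\big)$. Summing over the grid gives $\Pr(|q_c-Y_c|>\sigma\mid Y_c)\lesssim B/(R\sigma)\lesssim9^{-2m}$. Hence, outside a further event of probability $O(9^{-m})$,
$$
\max_c|q_c-Y_c|\le\sigma.\tag{4}
$$

Define
$$
T=\min_{c\text{ at level }m}\Big(b_c+\sum_{l=1}^mq_{c_l}\Big),\qquad T_0=\min_f\hat P\ell_f .
$$
Replacing every $q_c$ by $\hat Pa_c$ turns $T$ into $T_0$. Thus $|T-T_0|\le mB$ always.

When (1), (2) and (4) hold, $|T-\operatorname{OPT}(P)|$ is at most $O(m^2\sigma)$ plus the local supremum in (V2) with $\rho\as\!ymp m9^{-m/\kappa}$, capped at one. That supremum has mean $O(m\sigma)$. Otherwise, the error is at most $mB+|T_0-\operatorname{OPT}(P)|$, whose $L_2$ norm is $O(m^2/\sqrt n)$. By Cauchy–Schwarz, this case contributes $O(3^{-m}m^2/\sqrt n)$. Therefore
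$$
\mathbb E|T-\operatorname{OPT}(P)|\lesssim m^2\sigma.\tag{5}
$$

**Step 3: a polynomial for the minimum.** Draw $\vartheta$ uniformly from $[T_0-mB,T_0+mB]$. Then
$$
T=T_0+mB-2mB\,\Pr\nolimits_\vartheta(T\le\vartheta).\tag{6}
$$
Call a level-$m$ cell *marked* if $b_c+\sum_lq_{c_l}\le\vartheta$. The event $T\le\vartheta$ says that some cell is marked.

We build a forest in which each node has at most nine children. Its leaves, at depth $m$, are the level-$m$ cells, each tagged by itself. Working upward, for each level-$l$ cell $c$, collect the nodes tagged by children of $c$. Split them into the fewest groups of size at most nine, and give each group a parent tagged $c$. The number $K_l$ of nodes at depth $l$ satisfies $K_l\le K_{l+1}/9+O(9^l)$. So there are $O(m)$ roots.

Give each leaf the value $1$ if it is marked and $0$ otherwise. Give each other node the value $G(p)$, where $p$ is one ninth of the sum of its children's values and
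$$
G(p)=(1-1/m)\,p(3-4p)^2+p/m .
$$
This cubic maps $[0,1]$ into $[0,1]$ and vanishes at zero.

Suppose a child has value at least $a$, where $a\le1/(4m)$. If $p\ge1/4$, then $G(p)\ge1/(4m)\ge a$. If $p<1/4$, then monotonicity of $p(3-4p)^2$ on $[0,1/4]$ gives
$$
G(p)\ge(1-1/m)\,a(1-4a/27)^2\ge(1-2/m)a.
$$
A root above a marked leaf therefore has value at least $(1-2/m)^m/(4m)\gtrsim1/m$.

Let $\bar A$ be the average root value, and set $A=1-(1-\bar A)^J$ with $J=\lceil C_2m^3\rceil$. For large $C_2$,
$$
|A-\mathbf 1\{T\le\vartheta\}|\le9^{-m}.\tag{7}
$$

As a polynomial in the values of the depth-$l$ nodes, $A$ has degree at most $J3^l$. Its coefficients have absolute sum $e^{O(J3^l)}$. To see this, note that the coefficients of $G$ have absolute sum at most $49$. By induction on $l$, those of a root then have absolute sum at most $7^{3^l-1}$.

**Step 4: Fourier norms.** Condition on the pilot sample and on $\vartheta$. Let $Y^{(l)}$ collect the $Y_c$ at level $l$. By (3), averaging $A$ over the rounding gives a known trigonometric polynomial
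$$
\mathcal A(Y^{(1)},\dots,Y^{(m)})=\sum_\xi\alpha(\xi)\prod_{l=1}^me^{i\langle\xi_l,Y^{(l)}\rangle}.
$$
Let $\mathcal A_l$ be its expectation over $Y^{(l+1)},\dots,Y^{(m)}$. Write $\|\cdot\|$ for the absolute sum of Fourier coefficients, which is a submultiplicative norm. We claim that
$$
\|\mathcal A_l\|\le\exp(O(m^53^l)).\tag{8}
$$

Fix the rounded values at levels deeper than $l$, and expand $A$ in the depth-$l$ node values. Each monomial is a $[0,1]$-valued function of at most $mJ3^l$ of the remaining $q_c$, namely those tagging its nodes and their ancestors.

Each probability in (3) has norm at most one. Averaging a monomial over the rounding therefore gives norm at most $R^{mJ3^l}$. Summing the monomials and then averaging over the deeper levels proves (8).

**Step 5: replacing the imaginary samples.** Take $m$ independent Poisson samples, each of intensity $\nu P$ with $\nu=n/(4m)$. Put
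$$
\tau_l=N_l/\nu\le4m3^{m-l}.
$$
The inequality uses $\kappa\ge2$. The characteristic function of $Y^{(l)}$ is
$$
z_l(\xi_l)=\exp\{\tau_l\nu P(w-1)\},\qquad w=\exp\Big(\frac i{N_l}\sum_c\xi_{l,c}\,a_c\Big).
$$
Apply Lemma 1 to the $l$-th sample, with $D=\lceil C_3m^63^m\rceil$. This gives statistics $Z_l(\xi_l)$ whose means $\tilde z_l(\xi_l)$ satisfy
$$
|\tilde z_l-z_l|\le\eta_l:=8m3^m\exp(-C_3m^53^l/8).
$$
For large $C_3$ we have $|\tilde z_l|\le2$. Define
$$
\hat A=\operatorname{Re}\sum_\xi\alpha(\xi)\prod_lZ_l(\xi_l).
$$

To compare $\mathbb E\hat A$ with $\mathbb EA$, use
$$
\prod_l\tilde z_l-\prod_lz_l=\sum_l\Big(\prod_{j<l}\tilde z_j\Big)(\tilde z_l-z_l)\Big(\prod_{j>l}z_j\Big).
$$
In the $l$-th term, summing $\alpha(\xi)\prod_{j>l}z_j$ over $\xi_{l+1},\dots,\xi_m$ gives exactly a Fourier coefficient of $\mathcal A_l$. By (8), for large $C_3$,
$$
|\mathbb E\hat A-\mathbb EA|\le\sum_l2^l\eta_l\|\mathcal A_l\|\le9^{-m}.\tag{9}
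$$

Set $g=T_0+mB-2mB\hat A$. By (5), (6), (7) and (9), its bias is $O(m^2\sigma)$. Also
$$
|\hat A|\le\|\mathcal A_m\|\,3^{mD}\le\exp(O(m^73^m)),
$$
so $|g|\le e^{L/20}$ if $C_0$ is large.

It remains to supply the Poisson samples from the unused half of the data. Their total size has mean $n/4$, and exceeds $n/2$ with probability at most $(e/4)^{n/4}\le e^{-n/11}$. In that case we output zero. This changes the mean by at most $e^{L/20-n/11}\lesssim1/n\le\sigma$. Averaging over the internal randomness makes $g$ deterministic. $\square$

## C Proof of the Upper Bound in Theorem 1

We may assume $n\ge k+2$, since the claim is trivial for bounded $n$. Split the tasks into two halves.

**A finite cover of the representations.** For a tuple of $k+2$ labeled examples, let $r_h$ indicate whether its image under $h$ can be labeled correctly by a halfspace. By quantifier elimination, $r_h$ is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in the $dk$ entries of $h$.

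A family of $s$ polynomials of degree at most $D$ in $p$ variables has at most $(CDs)^p$ sign patterns (Warren, 1968). Hence the predicates $r_h$ have at most $(Cs)^{dk}$ patterns on $s$ tuples.

Take one tuple from each task in the first half. Let $\mathcal H'$ contain one representation for each resulting pattern, so that $\log|\mathcal H'|\lesssim d\log t$. By (V1), with probability at least $7/8$, every $h$ has a representative $h'\in\mathcal H'$ such that $r_h\ne r_{h'}$ on a fresh tuple with probability at most $\eta\lesssim d(\log t)/t$.

Now imagine $s=n^2$ examples from a fresh task. Except with probability $s^{k+2}\eta$, the two predicates agree on all subsets of size $k+2$. Kirchberger's theorem states that a labeled set of at least $k+2$ points in $\mathbb R^k$ is separable exactly when all its subsets of size $k+2$ are.

The largest separable subset has size at least $s/2\ge k+2$. So on this event, $h$ and $h'$ have the same minimum empirical error. By (V2),
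$$
|\operatorname{err}(Q,h)-\operatorname{err}(Q,h')|\lesssim s^{-1/2}+s^{k+2}\eta\lesssim1/n
$$
when $t\ge(dn)^C$.

**Selection.** Take $g$ from Theorem 2 with parameter $\max(2,L/4)$, so that $|g|\lesssim t^{1/4}$. For each $h\in\mathcal H'$, apply $g$ to the transformed sample of every task in the second half, and average the results. Return a representation with the smallest average.

By Hoeffding's inequality, with probability at least $7/8$, all these averages are within
$$
O\big(t^{1/4}\sqrt{d(\log t)/t}\big)\lesssim1/n
$$
of their means. By Theorem 2, each mean is within $O\big((\log L)^6n^{-1/2}L^{-1/\kappa}\big)$ of $\operatorname{err}(Q,h)$. Since $1/n\le n^{-1/2}L^{-1/\kappa}$, the claim follows. $\square$

## D Proof of the Embedding Proposition

For a task on $\mathbb R^d$ and a subspace $W$, define the *score* as the supremum of $\mathbb E[yf(x)]$ over halfspaces with normal in $W$. The quantity $1-2\operatorname{err}(Q,h)$ is the mean score of the row space of $h$. Scores increase with $W$, so it suffices to consider $\dim W=k$.

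Let $V_1=\operatorname{span}(e_1,\dots,e_k)$ and $V_2=\operatorname{span}(e_1,\dots,e_{k-1},e_{k+1})$. Write $\Gamma_b=\mathbb E_{\pi_b}\Gamma\in[0,1]$. Choose weights with
$$
a_1+a_2=\tfrac34,\qquad a_2-a_1=(\Gamma_0+\Gamma_1)/8 .
$$
Then $a_1\ge1/4$ and $a_2\ge3/8$. For $\Lambda>0$, define $Q_b$ as the following mixture.

- *Main tasks, with weight $1/4$.* Draw a task from $\pi_b$, and append $d-k$ independent standard Gaussian coordinates to each example.
- *Anchors of type $j\in\{1,2\}$, with weight $a_j$.* Draw a uniform unit vector $\theta\in V_j$. The task has uniform labels and $x=y\theta+\Lambda G$, where $G$ is standard Gaussian on $\theta^\perp$.

Let $S_b(W)$ be the mean score under $Q_b$. Type-$j$ anchors have score one on $V_j$, and all scores are nonnegative. Hence
$$
\sup_WS_0(W)\ge a_2,\qquad\sup_WS_1(W)\ge a_1+\Gamma_1/4=a_2+\Delta/8.\tag{10}
$$
Now consider any sequence with $\Lambda\to\infty$ and $W_\Lambda\to W$.

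**Anchors.** If $W\ne V_j$, then $\theta\notin W$ almost surely. Unit vectors in $W_\Lambda$ then eventually have a component in $\theta^\perp$ that is bounded away from zero. The Gaussian noise drives the score to zero. By bounded convergence, the mean score of type-$j$ anchors tends to zero.

**Main tasks.** Their mean score is always at most $\Gamma_b$, because the appended coordinates are independent noise.

Suppose $W=V_2$, and fix a main task. Along any subsequence, nearly optimal unit normals $w_\Lambda\in W_\Lambda$ have a limit point $w\in V_2$. By condition 1 of Definition 2, $\langle w,x\rangle$ is independent of $y$ and has a continuous distribution function.

Thresholding $\langle w_\Lambda,x\rangle$ and $\langle w,x\rangle$ thus gives the same prediction with probability tending to one, uniformly in the threshold. So the score tends to zero, and so does its mean.

**Conclusion.** The limit superior of $(S_0+S_1)(W_\Lambda)$ is at most

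- $2a_1+(\Gamma_0+\Gamma_1)/4=2a_2$, if $W=V_1$;
- $2a_2$, if $W=V_2$;
- $1/2\le2a_2$, otherwise.

The set of $k$-dimensional subspaces is compact. So for large $\Lambda$, every $W$ satisfies $(S_0+S_1)(W)\le2a_2+\Delta/40$. By (10), the excess errors of any representation under $Q_0$ and $Q_1$ sum to at least $\Delta/20$.

A learner with accuracy $\Delta/50$ would therefore distinguish $Q_0$ from $Q_1$ with success probability $3/4$ under each. This requires total variation distance at least $1/2$. Condition 2 of Definition 2 bounds the distance between the laws of the full data by $1/4$. $\square$

## E Proof of Proposition 2

Let $D=\lceil L\rceil$ and $\delta^2=D/(1000n)$. There are two distributions of $v\in[-\delta,\delta]$ with equal moments through order $D$ whose values of $\mathbb E|v|$ differ by $\Omega(\delta/D)$ (Lepski et al., 1999; Cai and Low, 2011).

Given $v$, let $z_k$ and $y$ be uniform signs with $\mathbb E[yz_k]=v$, and let $z'$ be an independent standard Gaussian vector. Condition 1 holds and $\Gamma=|v|$. The gap is thus $\Omega((nL)^{-1/2})$.

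Relative to $v=0$, a sample has density $\prod_i(1+vy_iz_{i,k})$. Expand it in orthogonal products of signs. The squared $L_2$ distance between the two mixture densities is then at most
$$
4\sum_{D<j\le n}\binom nj\delta^{2j}\le4\sum_{D<j\le n}(e/1000)^j .
$$
If $L=n$, the sum is empty. Otherwise $L=\log t$, and the total variation distance is at most $e^{-D}/4\le1/(4t)$. $\square$

## F Proof of Theorem 3

### F.1 Two lemmas

The first lemma is the standard dual construction for OR (Špalek, 2008), with constants chosen for our use.

**Lemma 2 (One-sided moment matching).** For every integer $D\ge1$, there are distributions $\lambda_0^D,\lambda_1^D$ on $\{0\}\cup[1,100D^2]$ with equal moments through order $D$, such that $\lambda_0^D\{0\}\ge0.9$ and $\lambda_1^D\{0\}=0$.

*Proof.* On the $D+2$ nodes $\{0,1\}\cup\{100j^2:1\le j\le D\}$, set $c(x)=\prod_{x'\ne x}(x'-x)^{-1}$. These divided-difference weights annihilate polynomials of degree at most $D$. We have $c(0)>0>c(1)$ and
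$$
\frac{|c(100j^2)|}{c(0)}=\frac{2(D!)^2}{(100j^2-1)(D-j)!(D+j)!}\le\frac2{99j^2}.
$$
These ratios sum to less than $0.04$. Take $\lambda_0^D$ and $\lambda_1^D$ to be the normalized positive and negative parts of $c$. $\square$

For the second lemma, fix a smooth $\psi:\mathbb R^k\to[0,1]$ with support in $(0,1)^k$ and maximum one. For an integer $r\ge1$ and a vector $v$ indexed by $\{0,\dots,r-1\}^k$, put
$$
\Psi_v(\theta)=\sum_av_a\,\psi(r\theta-a).
$$
The summands have disjoint supports, so $\sup_\theta\Psi_v=(\max_av_a)_+$. This supremum is attained in $[0,1]^k$.

Let $\mu$ be the law of $(\omega,s)$, where $\omega$ is uniform on the hemisphere $\mathbb S_+=\{|\omega|=1,\ \omega_k>0\}$ and $s$ is an independent standard Cauchy variable.

**Lemma 3 (Prescribing halfspace correlations).** There are $c_k>0$ and a real linear map $v\mapsto u_v\in L_2(\mu)$ such that $\|u_v\|_2\le|v|$, $\mathbb E_\mu[u_v\mid\omega]=0$, and, for every $\theta\in\mathbb R^k$,
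$$
\int u_v(\omega,s)\operatorname{sign}(\langle\theta,\omega\rangle-s)\,d\mu=c_kr^{-1/2}\Psi_v(\theta).
$$

*Proof.* Define the real function
$$
G(\omega,s)=(2\pi)^{-k}\int_{\mathbb R}|\lambda|^{k-1}\widehat\Psi_v(\lambda\omega)e^{i\lambda s}\,d\lambda,
$$
and let $H=\partial_sG$. Fourier inversion in polar coordinates gives
$$
\Psi_v(\theta)=\int_{\mathbb S_+}G(\omega,\langle\theta,\omega\rangle)\,d\omega .
$$
Plancherel's identity in $s$, followed by a return from polar coordinates, gives
$$
\iint(1+s^2)H^2\,ds\,d\omega\lesssim\int(1+|\xi|)^{k+1}\big(|\widehat\Psi_v|^2+|\nabla\widehat\Psi_v|^2\big)\,d\xi.\tag{11}
$$

By disjointness of supports, derivatives of order $j\le k+1$ of $\Psi_v$ and of $\theta_i\Psi_v$ have $L_2$ norm $O(r^{j-k/2}|v|)$. Also
$$
(1+|\xi|)^{k+1}\lesssim r^{k+1}\big(1+|\xi/r|^{2k+2}\big).
$$
Hence (11) is $O(r|v|^2)$.

For almost every $\omega$, the function $H(\omega,\cdot)$ is therefore integrable. Since $G$ vanishes as $|s|\to\infty$,
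$$
\int H\,ds=0,\qquad\int H(\omega,s)\operatorname{sign}(x-s)\,ds=2G(\omega,x).
$$
Take $u_v=c\,r^{-1/2}(1+s^2)H$ for a small constant $c=c(k)>0$. $\square$

### F.2 Construction and analysis

**The tasks.** Map $(\omega,s)$ to
$$
z=(\omega_1,\dots,\omega_{k-1},-s)/\omega_k .
$$
Halfspaces with $w_k>0$ become exactly the functions $f_\theta=\operatorname{sign}(\langle\theta,\omega\rangle-s)$ with $\theta\in\mathbb R^k$.

Let $\bar\mu$ be the product of $\mu$ and a uniform label. Let $P_v^\circ$ have density
$$
\frac{(1+yu_v)^2}{1+\|u_v\|_2^2}
$$
with respect to $\bar\mu$. Let $P^\star$ have independent uniform $\omega$ and $y$, with $s=-(k+1)y$. Our task is
$$
P_v=\tfrac34P^\star+\tfrac14P_v^\circ .
$$
Both components have $\mathbb E[y\mid\omega]=0$ and an absolutely continuous law of $\omega$. Thus condition 1 of Definition 2 holds.

A halfspace with $w_k\le0$ has nonpositive correlation with the label under $P^\star$. Its correlation under $P_v$ is then at most $1/4$. Each $f_\theta$ with $\theta\in[0,1]^k$ classifies $P^\star$ perfectly. Lemma 3 therefore gives
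$$
\Gamma(P_v)=\frac34+\frac{c_k\,r^{-1/2}(\max_av_a)_+}{2(1+\|u_v\|_2^2)}.\tag{12}
$$

**The priors.** Set
$$
D=\lceil\log t\rceil+1,\qquad r=\lceil(100D^2)^{1/k}\rceil,\qquad M=r^k,\qquad\nu=2n+M,
$$
and
$$
D'=\lceil\log_2(8e^2M)\rceil,\qquad\gamma=\frac1{200D'^2\sqrt\nu}.
$$

Let $\mu_1$ be the law of $\gamma(1-T)$ for $T\sim\lambda_0^{D'}$, and let $\mu_0$ be its law for $T\sim\lambda_1^{D'}$. These laws have equal moments through order $D'$, and both are supported in $[-\nu^{-1/2}/2,\gamma]$. The law $\mu_0$ has no positive values, whereas $\mu_1\{\gamma\}\ge0.9$.

To draw a task from $\pi_b$, first draw $T\sim\lambda_b^D$ and set $p=T/(100D^2)$. Then draw the $M$ coordinates of $v$ independently from $(1-p)\mu_0+p\mu_1$, and return $P_v$.

**The gap.** Under $\pi_0$, we have $p=0$ with probability at least $0.9$. So a positive coordinate appears with probability at most $0.1$. Under $\pi_1$, we always have $p\ge1/M$. So some coordinate equals $\gamma$ with probability at least $1-e^{-0.9}>0.59$.

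In all cases $\|u_v\|_2^2\le M/(4\nu)\le1/4$. By (12),
$$
\Delta\ge\frac{c_k}2\,r^{-1/2}\gamma\,(0.8\cdot0.59-0.1)\gtrsim\frac{(\log t)^{-1/k}}{\sqrt{n+\log^2t}\ (\log\log t)^2}.
$$

**Indistinguishability.** Consider a Poisson process of intensity $\nu(1+yu_v)^2\bar\mu$. Relative to the process of intensity $\nu\bar\mu$, its density is
$$
F_v=\exp\Big(-\nu\int u_v^2\,d\mu\Big)\prod_i\big(1+y_iu_v(\omega_i,s_i)\big)^2 .
$$
Extend $u_v$ linearly to complex $v$. Then $F_v$ is entire in $v$, and the Poisson product formula gives
$$
\|F_v\|_1=\exp\Big(\nu\int\big(|u_v|^2-\operatorname{Re}(u_v^2)\big)d\mu\Big)\le\exp\big(2\nu|\operatorname{Im}v|^2\big).\tag{13}
$$

Fix a set $I$ of coordinates, and fix real values for the other coordinates. Expand $F_v$ about zero in the coordinates of $I$. Apply Cauchy's formula on the polydisc of radius $\nu^{-1/2}$. By (13), the coefficient of $v_I^\alpha$ has $L_1$ norm at most $e^{2|I|}\nu^{|\alpha|/2}$.

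The measure $\mu_1-\mu_0$ annihilates powers up to $D'$, and its $j$-th moment is at most $2\cdot2^{-j}\nu^{-j/2}$ in absolute value. Integrating the series term by term gives
$$
\Big\|\int F_v\,d(\mu_1-\mu_0)^{\otimes I}\Big\|_1\le\big(2e^22^{-D'}\big)^{|I|}\le(4M)^{-|I|}.\tag{14}
$$
This bound is uniform in the coordinates outside $I$.

Given $p$, the law of $v$ expands as
$$
\sum_Ip^{|I|}\,(\mu_1-\mu_0)^{\otimes I}\otimes\mu_0^{\otimes I^c}.
$$
The two laws of $p\in[0,1]$ have equal moments through order $D$, so the terms with $|I|\le D$ cancel. By (14), the two mixtures of Poisson processes have $L_1$ distance at most
$$
\sum_{j>D}\binom Mj(4M)^{-j}\le4^{-D}.
$$

Each process has total intensity at least $\nu\ge2n$. It therefore contains at least $n$ points except with probability $e^{-\nu/8}$. On that event, $n$ of its points chosen at random without replacement are independent draws from $P_v^\circ$. Replacing each one by a draw from $P^\star$ with probability $3/4$ gives a sample from $P_v$.

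These operations do not depend on $v$. Since $\nu\ge100D^2$, the total variation distance in Definition 2 is at most
$$
\tfrac12\,4^{-D}+2e^{-\nu/8}\le\frac1{4t}.
$$
Thus $\pi_0,\pi_1$ form a hard pair with the claimed gap. $\square$
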